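\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\EBSW}{\mathrm{EBSW}}
\title{The Complexity of Energy-Based Slicing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy-based sliced Wasserstein (EBSW) distance weights each projecting direction by an energy function $f$ of its transport cost. Constant energies give the sliced Wasserstein (SW) distance, and steep energies approach the max-sliced distance. It has not been known which energies can be used in high dimension. For every order $1\le p\le2$ and every nondecreasing energy with a polynomially Lipschitz logarithm, we show that the answer is governed by one explicit number, the \emph{defect} $\Delta(f)$. The slicing distribution can be sampled in polynomial time multiplied by $e^{O(\Delta)}$. When $\Delta\asymp d^a$ with $0<a\le1$, sampling is NP-hard, and this exponent is optimal up to logarithmic factors under the randomized exponential time hypothesis. For $p=2$ and normalized data we also classify all energies $e^{dF}$ with $F$ Lipschitz, monotone or not: they are tractable if $0\le F'(x)\le\frac1{2(1-x)}$, and NP-hard otherwise. A single tractable energy, $(1-x)^{-d/2}$, dominates all the tractable ones for every pair of measures at once. Finally, on data that satisfy the normalization with a fixed margin, an energy that stays bounded away from zero while SW vanishes must have defect of order $d$, and hence nearly exponential cost.
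\end{abstract}

\section{Introduction}
The sliced Wasserstein (SW) distance~\cite{bonneel} compares two probability measures on $\R^d$ through their one-dimensional projections, each of which is handled by sorting. In high dimension, a uniformly random direction is nearly orthogonal to any fixed one. Much work has therefore gone into choosing directions from the data. The max sliced distance (Max-SW)~\cite{deshpande} and the distributional sliced distance~\cite{dsw} do so by nonconvex optimization.

Nguyen and Ho~\cite{ebsw} proposed to replace optimization by sampling. Their energy-based sliced Wasserstein (EBSW) distance draws a direction with density proportional to an energy function of its transport cost. They give several Monte Carlo estimators and compute the cost per direction, but not the number of directions needed for a given accuracy. They leave open how the energy should be chosen, and what can be said about energies that are not increasing. Tran et al.~\cite{tran} later found that a well-tuned SW often matches the adaptive variants in experiments.

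These issues come down to two questions. How strongly can an energy favor good directions before it becomes impossible to sample? And how much does it gain up to that point? We answer both in the worst case over the data.

\textbf{Contribution.} We obtain three main results.

1. We associate a number $\Delta(f)$ with each nondecreasing energy. For $1\le p\le2$, we sample the slicing distribution and approximate the EBSW in polynomial time multiplied by $e^{O(\Delta)}$. The algorithm works even when the distribution has exponentially deep barriers between its modes.

2. We prove a matching lower bound for each energy separately and against all algorithms. For $p=1$, it shows that the resampling method of~\cite{ebsw} is essentially optimal. For $p=2$, that method can be exponentially slower than ours. For $p=2$ we also prove a dichotomy that includes nonmonotone energies.

3. For $p=2$, we identify the most discriminative tractable energy. For all $1\le p\le 2$, we show that the defect also bounds the gain of EBSW over SW. Cost and gain are thus controlled by the same quantity.

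\textbf{Organization.} Section~\ref{sec:back} fixes the setting and reviews earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:end} discusses limitations. All proofs are in the Appendix.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and $\mathcal U$ for the uniform distribution on $\mathbb S^{d-1}$, $d\ge2$. A \emph{cloud} is the uniform measure on a finite list of points, with repetitions allowed. The order $p\in[1,2]$ is fixed. Unless stated otherwise, $c,C>0$ depend only on $p$ and may change from line to line.

\section{Background}\label{sec:back}
\textbf{Energy-based slicing.} For $X\sim\mu$, $Y\sim\nu$ and $z\in\R^d$, put
\[
H(z)=\min_\pi\E_\pi|z^\top(X-Y)|^p,
\]
where $\pi$ ranges over couplings. On the sphere, $H(\theta)=\mathrm W_p^p(\theta\sharp\mu,\theta\sharp\nu)$. For a positive energy $f$, define as in~\cite{ebsw}
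\[
\sigma_f(d\theta)\propto f(H(\theta))\,\mathcal U(d\theta),\qquad
\EBSW_p^p(\mu,\nu;f)=\E_{\sigma_f}H,\qquad \SW_p^p(\mu,\nu)=\E_{\mathcal U}H.
\]
If $f$ is nondecreasing, then $\SW_p\le\EBSW_p$~\cite[Proposition 1]{ebsw}.

\textbf{Normalization.} Rescaling the data is equivalent to rescaling the argument of $f$, so a unit must be fixed. Let
\[
L=\sup_{|\theta|=1}\|\theta^\top X\|_{L^p}+\sup_{|\theta|=1}\|\theta^\top Y\|_{L^p}.
\]
The function $H^{1/p}$ is $L$-Lipschitz, as observed in~\cite{nietert}. A pair is \emph{normalized} if $L\le1$. In that case
\begin{equation}\label{eq:norm}
\E_\pi|z^\top(X-Y)|^p\le|z|^p\quad\text{for every }\pi\text{ and }z,
\end{equation}
so $0\le H\le1$ on the sphere.

\textbf{Computational model.} The input is a normalized pair of clouds, each with $n$ rational points, and $\mathsf{size}$ is its bit length. An energy is \emph{$\Lambda$-regular}, for an integer $\Lambda\ge d$, if $\log f$ is $\Lambda$-Lipschitz on $[0,1]$ and can be evaluated in polynomial time. A sampler with error $\varepsilon$ returns, to a requested number of bits, a direction whose law is within total variation $\varepsilon$ of $\sigma_f$. We call a task \emph{NP-hard} if a randomized polynomial-time algorithm for it would imply $\mathrm{NP}=\mathrm{RP}$. The randomized exponential time hypothesis (ETH) excludes randomized $2^{o(N)}$-time algorithms for 3-SAT formulas of size $N$~\cite{ipz}.

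\textbf{Earlier computational results.} Nietert et al.~\cite{nietert} bound the Monte Carlo error for SW. They also find near-stationary points for Max-SW, using the weak concavity of $H$ at $p=2$ observed by Lin et al.~\cite{lin}. Wang, Boedihardjo and Xie~\cite{wang} prove NP-hardness of the exact optimization problem behind kernel Max-SW. They also study a semidefinite relaxation of the type used by Paty and Cuturi~\cite{paty}. These results concern the two extremes of constant and infinitely steep energy. We use both weak concavity and this relaxation. Computational thresholds for Gibbs measures are familiar from spin systems~\cite{sly}, where one typically varies a scalar parameter. Here the parameter is an arbitrary function.

\textbf{Two tools.} We rely on the following results.

\begin{fact}[\cite{dfk,lv}]\label{fact:convex}
Let a convex body, given by a membership oracle, lie between the centered balls of radii $r$ and $R$. Its volume can be estimated within a factor $1\pm\varepsilon$, with failure probability $\eta$, in time $\mathrm{poly}(d,R/r,1/\varepsilon,\log(1/\eta))$. Its uniform distribution can be sampled within total variation $\eta$ in time $\mathrm{poly}(d,R/r,\log(1/\eta))$.
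\end{fact}

The second combines Dinur's quasilinear PCP theorem~\cite{dinur} with the linear-size reductions of~\cite{py}. Let $\alpha(G)$ be the independence number of a graph.

\begin{fact}\label{fact:gap}
There are constants $D_0\ge1$, $\alpha_0,\gamma>0$ and a polynomial-time map from 3-SAT formulas of size $N$ to graphs $G$ with $m\le N\log^CN$ vertices and degrees at most $D_0$, with the following property. Satisfiable formulas give $\alpha(G)\ge(\alpha_0+\gamma)m$ (the YES case), and unsatisfiable formulas give $\alpha(G)\le\alpha_0m$ (the NO case).
\end{fact}

\section{The Complexity of Energy-Based Slicing}\label{sec:main}
\subsection{The Defect of an Energy Function}
Raising the projected cost from $x$ to $x'$ increases the energy and decreases the available volume on the sphere. The defect compares these two effects.

\begin{definition}
For $0\le x\le x'<1$, let $\tau=(x'-x)/(1-x)$ and
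\[
I_p(x,x')=\begin{cases}(1-x)\,\tau^{2/p},&1\le p<2,\\[2pt]-\frac12\log(1-\tau),&p=2.\end{cases}
\]
The defect of a nondecreasing energy in dimension $d$ is
\[
\Delta(f)=\sup_{0\le x\le x'<1}\Big\{\log\frac{f(x')}{f(x)}-d\,I_p(x,x')\Big\}\ \ge0 .
\]
\end{definition}

For $p=2$, the defect vanishes exactly when $f(x)(1-x)^{d/2}$ is nonincreasing.

\subsection{Matching Upper and Lower Bounds}
\begin{theorem}\label{thm:upper}
Let $1\le p\le2$, and let $f$ be nondecreasing and $\Lambda$-regular. For every normalized pair, one can sample $\sigma_f$ with error $\varepsilon$, and estimate $\EBSW_p$ within a factor $1\pm\varepsilon$ with probability $3/4$, in time
\[
\mathrm{poly}(\mathsf{size},\Lambda,1/\varepsilon)\;e^{C\Delta(f)}.
\]
For $p=2$ one can take $C=1$. For $p=1$ the bound is attained by sampling importance resampling with uniform proposals.
\end{theorem}

See Appendix~\ref{app:upper} for the proof. For $p>1$, we view $\sigma_f$ as the direction of a uniform point in the star body with radial function $f(H)^{1/d}$. This body need not be convex, and the general sampler for star bodies in~\cite{cdv} requires a large kernel. We show that it is approximated by a union of polynomially many convex bodies, with a loss of $e^{O(\Delta)}$ in volume.

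\begin{theorem}\label{thm:lower}
Let $1\le p\le2$ and $0<a\le1$. Let $(f_d)$ be any sequence of nondecreasing, $\mathrm{poly}(d)$-regular energies with $\Delta(f_d)=\Omega(d^a)$.

(a) Sampling $\sigma_{f_d}$ with error $1/2$ is NP-hard.

(b) Under ETH, it cannot be done in time $\mathrm{poly}(\mathsf{size})\exp(d^a/\log^Cd)$.

(c) For $p=2$, both statements also hold for estimating $\EBSW_2^2$ within a sufficiently small inverse-polynomial additive error.
\end{theorem}

Appendices~\ref{app:test} and~\ref{app:lower} contain the proof. Together, the theorems show that if $\Delta(f_d)=d^{a+o(1)}$ with $0<a\le1$, then under ETH the optimal running time is $\mathrm{poly}(\mathsf{size})\exp(d^{a+o(1)})$. A defect of $O(\log d)$ gives polynomial time.

\textbf{Nonmonotone energies.} For $p=2$, energies of the form $e^{dF}$ can be classified without assuming monotonicity.

\begin{theorem}\label{thm:dich}
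Let $p=2$ and $f_d=e^{dF}$, where $F:[0,1]\to\R$ is Lipschitz and can be evaluated in polynomial time. If
\[
0\le F'(x)\le\frac1{2(1-x)}\quad\text{for almost every }x,
\]
then $\sigma_{f_d}$ can be sampled in polynomial time. For every other such $F$, sampling with error $1/2$ is NP-hard.
\end{theorem}

This is proved in Appendix~\ref{app:dich}. Monotonicity was a modeling assumption in~\cite{ebsw}. At this scale it is also necessary for tractability.

\subsection{The Best Tractable Energy and Its Limits}
The guiding principle of~\cite{ebsw} is that directions with larger projected cost are better. By this criterion, one energy is best for all data simultaneously.

\begin{proposition}\label{prop:best}
Let $p=2$, $L<1$ and $f_*(x)=(1-x)^{-d/2}$. Then $\sigma_{f_*}$ is the law of the direction of a uniform point in the convex body $\{z:|z|^2-H(z)\le1\}$. It can be sampled in time polynomial in $\mathsf{size}$, $1/(1-L)$ and $\log(1/\varepsilon)$. For every nondecreasing energy $f$ and every $x$,
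\[
\sigma_f(H>x)\le e^{\Delta(f)}\,\sigma_{f_*}(H>x).
\]
In particular, $\EBSW_2(\mu,\nu;f)\le\EBSW_2(\mu,\nu;f_*)$ whenever $\Delta(f)=0$. This includes every tractable energy in Theorem~\ref{thm:dich}.
\end{proposition}

\begin{theorem}\label{thm:gain}
For a nondecreasing energy and a normalized pair,
\begin{align*}
\EBSW_2&\le\frac{\SW_2+\sqrt{2\Delta(f)/d}}{1-L}&&(p=2,\ L<1),\\
\EBSW_p&\le2\,\SW_p+C\sqrt{(\Delta(f)+1)/d}&&(1\le p<2).
\end{align*}
\end{theorem}

Both proofs are in Appendix~\ref{app:gain}. Fix $\varepsilon>0$, and suppose that a sequence of nondecreasing, $\mathrm{poly}(d)$-regular energies achieves $\EBSW_p\ge2\SW_p+\varepsilon$ on even one pair with $L\le1/2$ in each large dimension. Then its defect is $\Omega(d)$. Under ETH, its worst-case sampling cost is at least $\exp(d/\log^Cd)$.

\section{Examples}\label{sec:ex}
\textbf{A tractable energy with a barrier.} Let $p=2$ and let $d$ be even. Take $\nu=\delta_0$, and let $\mu$ be uniform on the points $\pm\sqrt{d/2}\,e_i$, $i\le d/2$. Under $\mathcal U$, the cost $H$ has law $\mathrm{Beta}(d/4,d/4)$. Let $f$ be continuous, equal to $f_*$ on $[3/4,9/10]$, and constant on each side of this interval. Its defect is zero.

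Under $\sigma_f$, the density of $H$ is proportional to $f(x)(x(1-x))^{d/4-1}$. It has modes at $1/2$ and $9/10$, with heights of order $4^{d/4}$ and $9^{d/4}$. They are separated by a valley of order $3^{d/4}$ at $3/4$. Hence $\EBSW_2^2\to0.9$. A uniform proposal has $H>0.6$ with probability at most $e^{-cd}$. With uniform proposals, the importance sampling, resampling and independent Metropolis estimators of~\cite{ebsw} therefore need exponentially many directions. The algorithm of Theorem~\ref{thm:upper} takes polynomial time.

\textbf{Exponential energies.} Using $e^x$ on unnormalized data amounts to using $e^{\beta x}$ on normalized data, with $\beta=L^p$. For $\beta\le d$, elementary maximization gives
\[
\Delta\asymp(\beta^2/d^p)^{1/(2-p)}\quad(p<2),\qquad \Delta\asymp(\beta-d/2)_+^2/d\quad(p=2).
\]
For instance, if $p<2$ and $\beta=d^b$, sampling is polynomial for $b\le p/2$. For $p/2<b\le1$, its optimal cost under ETH is $\exp(d^{(2b-p)/(2-p)+o(1)})$.

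\section{Limitations and Conclusion}\label{sec:end}
\textbf{Limitations.} We do not treat $p>2$. Hardness of the distance value and the classification of nonmonotone energies are proved only for $p=2$. The lower bounds are worst-case statements. Restricted classes of data, such as low-rank clouds or pairs with equal covariance, may allow steeper energies. For $p>1$ our algorithm uses volume computation, and we make no claim about its practical speed.

\textbf{Conclusion.} For $1\le p\le2$, the defect determines the cost of an energy and bounds its advantage over uniform slicing. For $p=2$, the tractable range extends far beyond the reach of uniform proposals and ends at the energy $(1-x)^{-d/2}$.

\clearpage
\appendix
\begin{center}\Large\bf Supplement to ``The Complexity of Energy-Based Slicing''\end{center}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
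Write $\Delta=\Delta(f)$. For $p<2$, the constant in front of $I_p$ is unimportant.

\begin{lemma}\label{lem:sub}
Let $p<2$ and $c>0$. There is $K=K(p,c)$ such that $\log(f(x')/f(x))\le K\Delta+c\,d\,I_p(x,x')$ for all $0\le x\le x'<1$.
\end{lemma}
\begin{proof}
We have $I_p(x,x')=(x'-x)^{2/p}(1-x)^{1-2/p}$. Cut $[x,x']$ into $K$ equal pieces. The left endpoint of the $j$th piece from the right is at distance at least $(1-x)j/K$ from $1$. The values of $I_p$ on the pieces thus sum to at most $I_p(x,x')K^{-1}\sum_{j\le K}j^{1-2/p}$. For large $K$ this is at most $cI_p(x,x')$. Apply the definition of $\Delta$ to each piece.
\end{proof}

\begin{lemma}[Concave extension]\label{lem:ext}
Let $1<p\le2$. There is a concave function $\widehat H$ on the unit ball, computable in time polynomial in $\mathsf{size}$ and the number of requested bits, such that $\widehat H(z)\ge1-|z|^2$ and $\widehat H=H$ on the sphere. Moreover, for $|\theta|=1$ and $H(\theta)<x<1$,
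\[
\widehat H(r\theta)\ge x\quad\Longrightarrow\quad r\le\exp\big(-c_pI_p(H(\theta),x)\big),
\]
where $c_p>0$ and $c_2=1$.
\end{lemma}
\begin{proof}
Put $h=H(\theta)$ and $D=X-Y$. For $p=2$, let $\widehat H(z)=1-|z|^2+H(z)$. By \eqref{eq:norm}, this is a minimum of concave quadratics. The implication follows from $\widehat H(r\theta)=1-r^2(1-h)$.

For $1<p<2$, let
\[
\widehat H(z)=1-|z|^2+\max_{Z\succeq zz^\top,\ \operatorname{tr}Z\le1}\ \min_\pi\E_\pi(D^\top ZD)^{p/2}.
\]
The inner minimum is concave in $Z$, and the constraints are jointly convex in $(z,Z)$. Hence $\widehat H$ is concave. The minimum is an assignment problem, and the maximum is computed by the ellipsoid method~\cite{gls}. On the sphere, only $Z=zz^\top$ is feasible, so $\widehat H=H$ there.

Let $z=r\theta$ and $t=1-r^2$. As $r\le e^{-t/2}$, it suffices to show that $\widehat H(z)\ge x$ implies $t\ge cI_p(h,x)$. This is clear if $t\ge1-h$, so assume $t<1-h$. Write the optimal $Z$ as $zz^\top+tZ_1$, where $Z_1\succeq0$ and $\operatorname{tr}Z_1\le1$. Let $\pi$ be optimal for $H(\theta)$, and set
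\[
J(v)=\E_\pi\Big[\big((\theta^\top D)^2+vD^\top Z_1D\big)^{p/2}-|\theta^\top D|^p\Big].
\]
Then $x-h\le t+J(t)$. Increments of the concave function $u^{p/2}$ decrease with $u$, so $J(v)/v^{p/2}$ is nondecreasing.

Gaussian hypercontractivity~\cite{nelson} gives $(a^2+b^2)^{p/2}\le\E|a+bG/\sqrt{p-1}|^p$ for a standard normal $G$. Let $\zeta\sim\mathcal N(0,vZ_1/(p-1))$. Using \eqref{eq:norm},
\[
J(v)+h\le\E_\zeta\E_\pi|(\theta+\zeta)^\top D|^p\le\E|\theta+\zeta|^p\le1+\frac v{p-1}.
\]
Thus $J(1-h)\le C(1-h)$. It follows that $x-h\le C(1-h)\big(t/(1-h)\big)^{p/2}$, which is the required bound.
\end{proof}

\textbf{Sampling for $1<p\le2$.} For $0\le j<\Lambda$, let $x_j=j/\Lambda$ and $B_j=\{|z|\le1:\widehat H(z)\ge x_j\}$. This body is convex and contains the ball of radius $\Lambda^{-1/2}$. Let $\rho_j$ be its radial function. If $H(\theta)\ge x_j$, then $\rho_j(\theta)=1$. Otherwise Lemma~\ref{lem:ext} bounds $\rho_j(\theta)$. In both cases
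\[
f(x_j)\rho_j(\theta)^d\le e^{C\Delta}f(H(\theta)).
\]
Here $C=1$ for $p=2$, and we use Lemma~\ref{lem:sub} for $p<2$. Considering also the largest $x_j\le H(\theta)$, we obtain
\[
e^{-1}f(H(\theta))\le w(\theta):=\sum_jf(x_j)\rho_j(\theta)^d\le\Lambda e^{C\Delta}f(H(\theta)).
\]
We now use the union-sampling idea of~\cite{klm}:
\begin{enumerate}
\item Choose $j$ with probability proportional to $f(x_j)\operatorname{vol}(B_j)$.
\item Draw $z$ uniformly from $B_j$, and set $\theta=z/|z|$.
\item Accept $\theta$ with probability $f(H(\theta))/(e\,w(\theta))$. Otherwise repeat.
\end{enumerate}
In polar coordinates, the proposal has density proportional to $w$. So the output has law $\sigma_f$, and each round succeeds with probability at least $(e\Lambda e^{C\Delta})^{-1}$.

Use Fact~\ref{fact:convex} to estimate the volumes once, within factors $1\pm c\varepsilon$. This changes the output density by a factor $1\pm O(c\varepsilon)$. Stop after $O(\Lambda e^{C\Delta}\log(2/\varepsilon))$ rounds, and make the sampling error per round $c\varepsilon$ divided by this number. Each round takes polynomial time because $\Delta\le\Lambda$. Finite precision is harmless: by concavity and $\widehat H(0)-x_j\ge1/\Lambda$, a small error $\eta$ in $\widehat H$ changes $\rho_j$ by a factor $1\pm O(\Lambda\eta)$. In particular, $\rho_j$ can be found by bisection.

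\textbf{Sampling for $p=1$.} By \eqref{eq:norm}, $\E_\pi|\theta^\top(X-Y)|=\max_{v\in A_\pi}v^\top\theta$ for a subset $A_\pi$ of the unit ball. On the sphere, $2(1-v^\top\theta)=|\theta-v|^2+1-|v|^2$. Taking square roots, minima and maxima shows that $U=\sqrt{1-H}$ is $1$-Lipschitz.

With $u=\sqrt{1-x}$ and $u'=\sqrt{1-x'}$, we have $I_1(x,x')\le4(u-u')^2$. Cutting $[u',u]$ into pieces of length at most $\sqrt{(\Delta+1)/d}$ gives
\[
|\log f(x')-\log f(x)|\le5(\Delta+1)+5\sqrt{d(\Delta+1)}\,|u-u'|.
\]
L\'evy's inequality states that $\mathcal U(|U-\operatorname{med}U|>t)\le2e^{-cdt^2}$. Also $\E_{\mathcal U}f(H)\ge f(\operatorname{med}H)/2$. Hence the weight $w=f(H)/\E_{\mathcal U}f(H)$ satisfies $\E_{\mathcal U}w^2\le e^{C(\Delta+1)}$.

Draw $M$ uniform directions and select one with probability proportional to its weight. For any event $A$,
\[
\Big|\frac{\sum_iw(\theta_i)1_A(\theta_i)}{\sum_iw(\theta_i)}-\sigma_f(A)\Big|
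\le\Big|\frac1M\sum_iw(\theta_i)1_A(\theta_i)-\sigma_f(A)\Big|+\Big|\frac1M\sum_iw(\theta_i)-1\Big|.
\]
The right side has expectation at most $2\sqrt{\E w^2/M}$. So $M=\lceil4e^{C(\Delta+1)}/\varepsilon^2\rceil$ suffices.

\textbf{Estimating the distance.} We always have $H\le\mathrm W_p^p(\mu,\nu)$. With probability at least $1/2$, a uniform direction satisfies $|\theta^\top v|\ge c|v|/(n^2\sqrt d)$ for all $n^2$ differences $v$ between a point of $\mu$ and a point of $\nu$. Thus
\[
\E_{\sigma_f}H\ge\E_{\mathcal U}H\ge\max_\theta H/\mathrm{poly}(n,d).
\]
Averaging $H$ over $\mathrm{poly}(n,d,1/\varepsilon)$ samples, each with sufficiently small inverse-polynomial error, gives relative error $\varepsilon$. \qed

\subsection{Encoding Graphs by Projections}\label{app:test}
Let $G$ be a graph from Fact~\ref{fact:gap}, and let $k=m+1$. A \emph{test function} is a polynomial-time computable function $\psi$ on $\mathbb S^{k-1}$ whose supremum norm and Lipschitz constant are at most $C$, and such that
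\[
\max\psi\ge2\delta\ \text{ in the YES case},\qquad\max\psi\le-\delta\ \text{ in the NO case},
\]
for a constant $\delta\in(0,1)$. In the YES case, $\{\psi\ge\delta\}$ contains a cap of constant radius, so it has measure at least $e^{-Ck}$.

For $y=(y_0,\dots,y_m)$, write $t=y_0$ and $z_i=\sqrt m\,y_i$. Define the quadratic form
\[
Q(y)=\frac1{2m}\sum_it(t+z_i)-\frac1{4m}\sum_{ij\in E(G)}(t+z_i)(t+z_j).
\]
Its matrix, also denoted $Q$, has norm at most $C$ because the degrees are bounded. With $x_i=(t+z_i)/(2t)$, we have $Q=\frac{t^2}m(\sum_ix_i-\sum_{ij\in E(G)}x_ix_j)$. The expression in parentheses is affine in each variable, so its maximum on $[0,1]^m$ is attained at a vertex. Deleting one endpoint of each spanned edge shows that this maximum is $\alpha(G)$. Hence
\begin{equation}\label{eq:cube}
Q(y)\le t^2\alpha(G)/m\quad\text{if all }|z_i|\le|t|,
\end{equation}
with equality at some unit vector having $z_i^2=t^2=1/2$ for all $i$.

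\begin{lemma}\label{lem:small}
For $1\le p<2$, one can construct a symmetric cloud of $4m$ points in $\R^k$, the law of a vector $V$, such that $g(\omega)=\E|\omega^\top V|^p$ satisfies $g\le2$ and $\E(\omega^\top V)^2\le2$ on the sphere, and $g-1$ is a test function.
\end{lemma}
Hardness of such norm maximization is known~\cite{grsw}. We give a proof because we need a reduction of linear size.
\begin{proof}
Let $\|y\|_{(p)}^p=\frac12|\sqrt2\,t|^p+\frac1{2m}\sum_i|\sqrt2\,z_i|^p$. This is an $L^p$ norm on a probability space, and $\|y\|_{(2)}=|y|$. For a unit vector $y$, let $\bar y$ have the same signs and satisfy $\bar t^2=\bar z_i^2=1/2$. Put $r=|y-\bar y|$. Then $\|y\|_{(1)}=y^\top\bar y=1-r^2/2$. H\"older's inequality gives $\|y\|_{(p)}\le\|y\|_{(1)}^{2/p-1}\le1-cr^2$. By \eqref{eq:cube}, $Q(y)\le\alpha(G)/(2m)+Cr$. Since $C\varepsilon r-cr^2=O(\varepsilon^2)$ from above, and equality is attained in \eqref{eq:cube},
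\[
\max_{|\omega|=1}\|(I-\varepsilon Q)^{-1/2}\omega\|_{(p)}^2
=\max_{|y|=1}\frac{\|y\|_{(p)}^2}{1-\varepsilon Q(y)}
=1+\varepsilon\frac{\alpha(G)}{2m}+O(\varepsilon^2).
\]
For a small constant $\varepsilon$, the two cases are separated by a constant. Take $g(\omega)=\|(I-\varepsilon Q)^{-1/2}\omega\|_{(p)}^p$, multiplied by a suitable constant $1+O(\varepsilon)$. This is an average of the $p$th absolute powers of $2m$ linear forms. Their coefficient vectors and the negatives of these vectors form the cloud.
\end{proof}

For $p=2$, a single cloud produces only a quadratic form, so we make use of the sorting step. Consider the two lists of $3m$ linear forms
\[
A(y)=(-t,\ z_i,\ t)_{i\le m},\qquad B(y)=(z_i-t,\ 0,\ z_i+t)_{i\le m}.
\]
Their mean squares $A_2(y)$ and $B_2(y)$ are at most $\frac23|y|^2$. Let $R(y)$ be the largest mean product over all matchings of the two lists. It is attained by sorting.

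\begin{lemma}\label{lem:sort}
There is an explicit quadratic form $S$ of norm at most $C$ such that $\psi=S-3D_0R$ is a test function.
\end{lemma}
\begin{proof}
Put $P(y)=m^{-1}\sum_i(z_i^2-t^2)_+$. We claim that
\begin{equation}\label{eq:pen}
3R(y)-2t^2\ge P(y),\quad\text{with equality if all }|z_i|\le|t|.
\end{equation}
As multisets, the lists depend on $t$ only through $|t|$, so assume $t\ge0$. Match the two triples with index $i$ in increasing order. If $|z_i|\le t$, the products sum to $2t^2$. If $|z_i|>t$, they sum to $z_i^2+2t|z_i|-t^2\ge z_i^2+t^2$. This gives the inequality. When all $|z_i|\le t$, this matching is monotone on the entire lists and therefore optimal.

Next, clip each $z_i$ to $[-|t|,|t|]$, and put $v_i=(|z_i|-|t|)_+$. Clipping changes $mQ$ by at most
\[
\frac{|t|}2\sum_iv_i+\frac14\sum_{ij\in E(G)}\big(2|t|(v_i+v_j)+v_iv_j\big)\le D_0\sum_i(v_i^2+2|t|v_i)=D_0mP(y).
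\]
Thus $Q(y)\le t^2\alpha(G)/m+D_0P(y)$ for all $y$. With $\delta=\gamma/6$, set
\[
\psi(y)=Q(y)-\alpha_0t^2-D_0\big(3R(y)-2t^2\big)-\delta|y|^2.
\]
In the NO case, \eqref{eq:pen} gives $\psi\le-\delta$ on the sphere. In the YES case, the extremal vector in \eqref{eq:cube} gives $\psi\ge\gamma/2-\delta=2\delta$. Finally, $R$ is a maximum of quadratic forms of norm at most $2/3$. So $\psi$ is bounded and Lipschitz on the sphere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Given $G$ with $m$ large, set $d=\lceil(m\log^4m)^{1/a}\rceil$. Let $f=f_d$, and let $\Lambda=\mathrm{poly}(d)$ be its regularity parameter. Then $\Delta=\Omega(m\log^4m)$ and $\log\Lambda=O(\log m)$.

Write $\theta=(u,y)\in\R^{d-k}\times\R^k$, $s=|y|^2$ and $\omega=y/|y|$. Under $\mathcal U$, the vector $\omega$ is uniform and independent of $s\sim\mathrm{Beta}(k/2,(d-k)/2)$. Let $\psi$ be the test function of Lemma~\ref{lem:sort} if $p=2$, and of Lemma~\ref{lem:small} if $p<2$. For a parameter $x_0\in[0,1)$, define:
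\[
\begin{array}{c|c|c|c}
&h(s,\ell)&\kappa(\lambda)&[\lambda_-,\lambda_+]\\\hline
p=2&x_0(1-s)+\ell s&c_1\lambda(1-\lambda)&[x_0,\ 1-1/\Lambda]\\
p<2&x_0(1-s)^{p/2}+\ell s^{p/2}&\lambda&[1/\Lambda,\ \frac12(1-x_0)^{1-p/2}]
\end{array}
\]
Here $c_1$ is a small constant, and for $p=2$ we require $x_0\ge1/\Lambda$. For $\lambda\in[\lambda_-,\lambda_+]$, the \emph{ideal profile} is
\[
H^\circ(\theta)=h\big(s,\lambda+\kappa(\lambda)\psi(\omega)\big).
\]

\textbf{Step 1: realizing the profile.} Let $\xi=\Lambda^{-7}$. We construct in polynomial time a normalized pair of clouds with $|H-H^\circ|=O(\xi)$ on the sphere. It is enough to do so with real coordinates and $L\le1+O(\xi)$, since we can then shrink the points by a factor $1-O(\xi)$ and round them.

Suppose $p<2$. By~\cite{flm}, a suitably scaled cloud of $\mathrm{poly}(d/\xi)$ Gaussian points in $\R^{d-k}$, the law of a vector $V'$, satisfies $\E|u^\top V'|^p=(1\pm\xi)|u|^p$ for all $u$ with probability at least $0.99$. Let $\nu=\delta_0$. Let $\mu$ be the equal mixture of the laws of $((2x_0)^{1/p}V',0)$ and $(0,(2\lambda)^{1/p}V)$. Then $H=H^\circ+O(\xi)$. With $q=2/(2-p)$ and $0\le\ell\le2\lambda_+$, H\"older's inequality gives $h(s,\ell)\le(x_0^q+\ell^q)^{1/q}\le1$. Hence $L^p=\max H\le1+O(\xi)$.

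Suppose $p=2$. Write $\kappa=\kappa(\lambda)$ and $b=3D_0\kappa/(2\sqrt\lambda)$, and consider the quadratic form
\[
T(\theta)=x_0|u|^2+\lambda\big(|y|^2-A_2(y)\big)-b^2B_2(y)+\kappa S(y).
\]
It is positive semidefinite for small $c_1$, because $A_2\le\frac23|y|^2$ and $b^2+\kappa\|S\|\le Cc_1\lambda$. Take $n=3mM+2d$ for a large integer $M$, and put $\eta=2d/n$.
\begin{itemize}
\item The cloud $\mu$ has $M$ copies of the points whose projections form $\sqrt\lambda\,A(y)$, and the $2d$ extra points $\pm\sqrt{n/2}\,T^{1/2}e_j$.
\item The cloud $\nu$ has $M$ copies of the points whose projections form $bB(y)$, and $2d$ extra points at the origin.
\end{itemize}
For unit $\theta$ and small $c_1$,
\[
\E(\theta^\top X)^2=(1-\eta)\lambda A_2+T\le\frac{1+\lambda}2,\qquad
\E(\theta^\top Y)^2=(1-\eta)b^2B_2\le\Big(\frac{1-\lambda}4\Big)^2.
\]
Therefore $L\le1$.

Apart from the extra points of $\mu$, all points have norm at most $\sqrt k$. Moving those extra points to the origin changes $\E_\pi[(\theta^\top X)(\theta^\top Y)]$ by at most $\sqrt{k\eta}$, by Cauchy--Schwarz. Any matching can then be made to pair extra points with extra points by altering at most $4d$ pairs, at a cost of $O(k\eta)$. The maximal correlation is thus $\sqrt\lambda\,bR(y)+O(k\sqrt\eta)$. Expanding the square in $H$ gives
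\[
H=x_0|u|^2+\lambda|y|^2+\kappa(S-3D_0R)(y)+O(k\sqrt\eta)=H^\circ+O(k\sqrt\eta).
\]
A polynomially large $M$ makes the error $O(\xi)$.

In both cases, the density of $\sigma_f$ is within a factor $e^{O(\Lambda\xi)}$ of that of $\sigma^\circ\propto f(H^\circ)\mathcal U$. Under $\sigma^\circ$, the density of $\omega$ is proportional to $Z(\lambda+\kappa\psi(\omega))$, where
\[
Z(\ell)=\E_{\mathcal U}f(h(s,\ell)).
\]
The function $Z$ is nondecreasing and depends on $G$ only through $m$.

\textbf{Step 2: the defect forces $Z$ to grow.} We show that for some $x_0$,
\begin{equation}\label{eq:grow}
\log Z(\lambda_+)-\log Z(\lambda_-)\ge c\Delta/\log\Lambda-Ck\log\Lambda.
\end{equation}
By regularity, there are $x<x'\le1-1/\Lambda$ with $\log(f(x')/f(x))-dI_p(x,x')\ge\Delta-2$. In particular $x'-x>1/\Lambda$. Let $\tau=(x'-x)/(1-x)$.

For $p=2$, take $x_0=x+1/\Lambda$. Then $Z(\lambda_-)=f(x_0)\le ef(x)$. Since $s$ is at least the sum of two squared coordinates, $\mathcal U(s\ge\tau)\ge(1-\tau)^{d/2}$. On this event $h(s,1)\ge x'$. Thus $eZ(\lambda_+)\ge Z(1)\ge f(x)e^{\Delta-2}$, which proves \eqref{eq:grow}.

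For $p<2$, let $\tau_1=\tau/K$ for a large constant $K$. Starting at $x$, repeatedly move a fraction $\tau_1$ of the remaining distance to $1$, until reaching or passing $x'$. This takes $O(K\log\Lambda)$ steps, of total length at most $2(x'-x)$. On each step, $I_p$ equals the length times $\tau_1^{2/p-1}$. These values sum to at most $2K^{1-2/p}I_p(x,x')\le I_p(x,x')/32$. So one step, which we call $[x_0,x_1]$, satisfies
\begin{equation}\label{eq:step}
\log\big(f(x_1)/f(x_0)\big)-32\,d\,I_p(x_0,x_1)\ge c\Delta/\log\Lambda.
\end{equation}
Put $s_1=16I_p(x_0,x_1)=16(1-x_0)\tau_1^{2/p}$. For large $K$ we have $s_1\le1/4$. Also \eqref{eq:step} forces $x_1-x_0\ge1/\Lambda$, so $s_1\ge\Lambda^{-2}$. For $s\in[s_1,2s_1]$ and large $K$,
\[
h(s,\lambda_+)\ge x_0-2s_1+\lambda_+s_1^{p/2}\ge x_0+(1-x_0)(2\tau_1-32\tau_1^{2/p})\ge x_1.
\]
The Beta integral with both parameters at least $1$ is at most $1$. Hence
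\[
\mathcal U(s_1\le s\le2s_1)\ge s_1^{k/2}(1-2s_1)^{d/2}\ge\Lambda^{-k}e^{-2ds_1}.
\]
Together with \eqref{eq:step} and $Z(\lambda_-)\le ef(x_0)$, this proves \eqref{eq:grow}.

\textbf{Step 3: a sample decides the graph problem.} Starting from $\lambda_-$, iterate $\lambda\mapsto\lambda+\delta\kappa(\lambda)$. The iterates pass $\lambda_+$ after $O(\log\Lambda)$ steps. By \eqref{eq:grow}, some $\lambda\in[\lambda_-,\lambda_+]$ satisfies
\[
\log\frac{Z(\lambda+\delta\kappa)}{Z(\lambda)}\ge\frac{c\Delta}{\log^2\Lambda}-Ck=\Omega(m\log^2m).
\]
In the YES case it follows that
\begin{equation}\label{eq:conc}
\sigma^\circ(\psi(\omega)\le0)\le e^{Ck}\frac{Z(\lambda)}{Z(\lambda+\delta\kappa)}\le e^{-m}.
\end{equation}

The reduction tries all allowed pairs $(x_0,\lambda)$ on a grid of mesh $\xi$. Rounding the successful pair down keeps it allowed and changes $H^\circ$ by $O(\xi)$. For each pair, run the sampler within its time bound, and accept if $\psi(\omega)>-\delta/2$. Polynomially many bits suffice: the density of $\sigma_f$ is at most $e^\Lambda$, so $|y|\ge e^{-2\Lambda}$ outside a negligible event.

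A YES instance is accepted with probability at least $1/3$, and a NO instance is never accepted. This proves (a). The reduction makes polynomially many calls on inputs of polynomial size. Since $d^a=O(m\log^4m)$ and $m\le N\log^CN$, a sampler as in (b), with a large enough power of the logarithm, would decide 3-SAT in time $2^{o(N)}$. This proves (b).

\textbf{Step 4: the value of the distance.} Let $p=2$. Let $\mathcal E(\ell)$ be the mean of $h=h(s,\ell)$ when $s$ has density proportional to
\[
f(h(s,\ell))\,s^{k/2-1}(1-s)^r,\qquad r=(d-k)/2-1\ge2.
\]
Throughout the interval $(1-1/\Lambda)s+[0,1/\Lambda]$, this density is at least $e^{-2}$ times its value at $s$. It is therefore bounded by $e^2\Lambda$, and $\operatorname{Var}(s)\ge c\Lambda^{-2}$.

For $\ell\ne x_0$, the density of $h$ is proportional to $f(h)|h-x_0|^{k/2-1}|\ell-h|^r$ between $x_0$ and $\ell$. Differentiating in $\ell$ gives
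\[
\mathcal E'(\ell)=\operatorname{Cov}\Big(h,\frac r{\ell-h}\Big)=r\operatorname{Cov}\Big(s,\frac1{1-s}\Big)\ge\operatorname{Var}(s)\ge c\Lambda^{-2}.
\]
The function $\mathcal E$ is also continuous at $x_0$.

Now $\E_{\sigma^\circ}H^\circ=\E_{\sigma^\circ}\mathcal E(\lambda+\kappa\psi(\omega))$, and $\kappa\ge c/\Lambda$. In the NO case, this mean is at most $\mathcal E(\lambda)-c\Lambda^{-3}$ for every allowed pair. In the YES case, \eqref{eq:conc} makes it at least $\mathcal E(\lambda)-e^{-m}$ for the successful pair. The reference value $\mathcal E(\lambda)$ is itself $\EBSW_2^2$ between $\delta_0$ and a cloud with second-moment form $x_0|u|^2+\lambda|y|^2$. Rounding affects all these values by $O(\Lambda\xi)$. Estimates with error $\Lambda^{-4}$, amplified by taking medians, thus distinguish the two cases. Since $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{NP}=\mathrm{RP}$, this proves (c). \qed

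\subsection{Proof of Theorem~\ref{thm:dich}}\label{app:dich}
If $F$ is nondecreasing, the defect is zero when the upper bound on $F'$ holds, and is a positive multiple of $d$ otherwise. Theorems~\ref{thm:upper} and~\ref{thm:lower} cover these cases. It remains to treat the case where $F'(x_0)<0$ at some $x_0\in(0,1)$. Constants may now depend on $F$.

\textbf{Construction.} Take $V$ and $g(\omega)=\E|\omega^\top V|$ from Lemma~\ref{lem:small} with order $1$. Let $d=k^2$, and keep the coordinates $s,\omega$. Let $\mu=\mathcal N(0,x_0I_{d-k})\otimes\delta_0$. Let $\nu$ put mass $\eta$ on the law of $(0,V)$ and the remaining mass at the origin. Here $\eta$ is a small rational constant, so $L\le\sqrt{x_0}+\sqrt{2\eta}<1$.

For a standard normal variable $\Gamma$, choose $q$ with $\mathbb P(|\Gamma|>q)=\eta$. Both projections are symmetric, so their monotone coupling matches the mass of $V$ with $\{|\Gamma|>q\}$, with equal signs. On that event, $|\Gamma|-q$ is stochastically dominated by an exponential variable of rate $q$. By Cauchy--Schwarz, the maximal correlation is $\sqrt{x_0s(1-s)}\,\eta q\,(g(\omega)+O(q^{-2}))$. The two second moments are $x_0(1-s)$ and at most $2\eta s$. In particular $H\le x_0$ once $2\eta\le x_0$.

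Fix $\bar s<1$ with $-\frac12\log(1-\bar s)>\max F-\min F$. For sufficiently small $\eta$, and with $b=2\sqrt{x_0}\,\eta q$, we obtain for $s\le\bar s$
\begin{equation}\label{eq:dec}
H(s,\omega)=x_0(1-s)-b\sqrt{s(1-s)}\,\big(g(\omega)+\epsilon(s,\omega)\big),\qquad|\epsilon|\le\delta/3.
\end{equation}
Since $H$ is Lipschitz on the sphere, the functions $H(\cdot,\omega)$ are uniformly $1/2$-H\"older. As $k\log d=o(d)$, Laplace's method for the Beta density gives, uniformly in $\omega$,
\[
\log\E_se^{dF(H(s,\omega))}=d\,\Phi(\omega)+o(d),\qquad
\Phi(\omega)=\max_{0\le s\le\bar s}\Big\{F(H(s,\omega))+\tfrac12\log(1-s)\Big\}.
\]

\textbf{Comparison of directions.} Suppose $g(\omega)\le1$ and $g(\omega')\ge1+\delta$. We claim that $\Phi(\omega')\ge\Phi(\omega)+c$. By \eqref{eq:dec}, $x_0-H(s,\omega')\asymp\sqrt s$ for small $s$. Since $F'(x_0)<0$, a small fixed $s$ gives $\Phi(\omega')\ge F(x_0)+2c_2$ for some $c_2>0$.

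Let $s_*$ attain $\Phi(\omega)$. If $s_*$ is below a sufficiently small constant, then $\Phi(\omega)\le F(x_0)+c_2$ and the claim follows. Otherwise \eqref{eq:dec} gives
\[
H(s_*,\omega')+c_3\le H(s_*,\omega)\le x_0=H(0,\omega').
\]
By the intermediate value theorem and H\"older continuity, $H(s',\omega')=H(s_*,\omega)$ for some $s'\le s_*-c_4$. Hence $\Phi(\omega')\ge\Phi(\omega)+c_4/2$, which proves the claim. In the YES case, we conclude that $\sigma_{f_d}(g(\omega)\le1)\le e^{-cd+Ck+o(d)}$.

\textbf{Discretization.} For a log-concave law with covariance at most $I$, the empirical measure of $n$ samples has expected Max-SW$_2$ error $O(d\log n/\sqrt n)$~\cite[Theorem 1]{nietert}. Replace $\mu$ by $n\asymp d^3$ samples, with $n$ chosen so that $\nu$ is also an $n$-point cloud, and round the coordinates. With probability tending to one, this changes $L$ by $o(1)$ and $H$ by $o(1)$ uniformly. The density changes by a factor $e^{o(d)}$, so the preceding estimate survives. A sampler now decides the graph problem as in Step 3, with $\psi=g-1$. \qed

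\subsection{Proofs of Proposition~\ref{prop:best} and Theorem~\ref{thm:gain}}\label{app:gain}
\textbf{Proposition~\ref{prop:best}.} By \eqref{eq:norm}, $|z|^2-H(z)$ is a maximum of positive semidefinite quadratic forms. The body is therefore convex. Its radial function is $(1-H(\theta))^{-1/2}\in[1,(1-L^2)^{-1/2}]$. Polar coordinates and Fact~\ref{fact:convex} give the first two assertions.

The ratio $\varphi=f/f_*$ satisfies $\varphi(h')\le e^\Delta\varphi(h)$ for $h\le h'$. Integrating over $h\le x<h'$ against two copies of the law of $H$ under $\sigma_{f_*}$ gives
\[
\sigma_f(H>x)\,\sigma_{f_*}(H\le x)\le e^\Delta\sigma_{f_*}(H>x)\,\sigma_f(H\le x).
\]
Add $\sigma_f(H>x)\sigma_{f_*}(H>x)$ to both sides and use $e^\Delta\ge1$. \qed

\textbf{Theorem~\ref{thm:gain}.} Let $\gamma_d$ be the standard Gaussian law, and let $W=H^{1/p}$, which is $L$-Lipschitz. Talagrand's inequality~\cite{talagrand} states that $\mathrm W_2^2(P,\gamma_d)\le2\,\mathrm{KL}(P\|\gamma_d)$ for every law $P$. Consequently
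\begin{equation}\label{eq:tal}
A:=(\E_PW^2)^{1/2}\le(\E_{\gamma_d}W^2)^{1/2}+L\sqrt{2\,\mathrm{KL}(P\|\gamma_d)}.
\end{equation}
Let $\theta\sim\sigma_f$, and let $\chi$ be the length of an independent standard Gaussian vector.

For $p=2$, let $P$ be the law of $\chi\theta/\sqrt{1-H(\theta)}$. Then $\sqrt d\,\EBSW_2\le A<\infty$. At a point $z$ with direction $\theta$,
\[
\frac{dP}{d\gamma_d}(z)=\frac{f(H(\theta))(1-H(\theta))^{d/2}}{\E_{\mathcal U}f(H)}\,e^{H(z)/2}\le e^{\Delta+H(z)/2},
\]
because the denominator is at least $f(0)$. Hence $\mathrm{KL}(P\|\gamma_d)\le\Delta+A^2/2$. Now \eqref{eq:tal} gives $A\le\sqrt d\,\SW_2+\sqrt{2\Delta}+LA$, which is the first bound.

For $p<2$, let $P$ be the law of $\chi\theta$, so that $A\ge\sqrt d\,\EBSW_p$. Lemma~\ref{lem:sub} gives $\log(f(h)/f(0))\le C\Delta+dh^{2/p}/8$. Hence $\mathrm{KL}(P\|\gamma_d)\le C\Delta+A^2/8$. The Gaussian Poincar\'e inequality gives $(\E_{\gamma_d}W^2)^{1/2}\le\E_{\gamma_d}W+1\le\sqrt d\,\SW_p+1$. So \eqref{eq:tal} yields $A\le\sqrt d\,\SW_p+1+C\sqrt\Delta+A/2$, which is the second bound. Here, as for regular energies, $f(1)$ is understood as the left limit of $f$ at $1$. \qed

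\end{document}
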